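# Mixed and Correlated Equilibria in Iterative Proximal Minimization for Saddle Points with Fixed Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle points of a given Morse index describe the transition states of a potential. Gu, Zhang, Zhang and Zhou (arXiv:2501.14840) proved that, for a large penalty factor $\rho$, they are the pure Nash equilibria of the game behind Iterative Proximal Minimization (IPM). We extend this theorem in two ways. First, for a generic potential and large $\rho$, we classify all Nash equilibria, pure or mixed, on any compact set. Those with a deterministic orientation correspond one-to-one to the critical points of *all* indices, and they are pure exactly at the prescribed index. The others cluster at the points where the $k$-th and $(k+1)$-th Hessian eigenvalues coincide and the gradient lies in their eigenspace, $k$ being the prescribed index. Every such point occurs. Second, we let an agent choose $\rho$. In the resulting game no penalty threshold has to be known, and the equivalence with index-$k$ saddle points holds for all mixed and even all correlated equilibria. The associated algorithm converges to a non-degenerate index-$k$ saddle point exactly when its iterates eventually stay uniformly inside the index-$k$ region.

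## 1. Introduction

Rare transitions between metastable states pass near index-1 saddle points of the energy, and saddle points of higher index organize the rest of the landscape. Many methods locate these points by reversing the force along the lowest eigenvectors of the Hessian. Examples are the dimer method [10], the gentlest ascent dynamics [4], high-index saddle dynamics [14], and the iterative minimization formulation (IMF) [5].

Gu, Zhang, Zhang and Zhou [7] added a superquadratic proximal term to the IMF. They read the resulting IPM scheme as a game between a trial point, a position and an orientation. Their main theorem identifies the pure Nash equilibria with the saddle points of the prescribed index, once the penalty factor exceeds a threshold depending on the potential. Du and Shi [3] recently proved the analogous fixed-point characterization, and local quadratic convergence, for a cubic-regularized Newton model. For continuous-time dynamics, Levitt and Ortner [12] obtained nonlocal convergence inside the index-1 region and showed that eigenvalue crossings can trap the search.

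The characterizations in [7, 3] concern deterministic actions only. Learning in games usually leads to wider notions of equilibrium: convergent fictitious play gives a mixed Nash equilibrium, and regret matching approaches the correlated equilibria [2, 9]. To our knowledge, neither class has been studied for the IPM game. We prove the following results for every index $1\le k\le d-1$.

1. Theorem 1 and Proposition 7 extend the correspondence of [7] to all Nash equilibria and all critical points. In particular, on compact subsets of the index-$k$ region, every mixed equilibrium is a pure equilibrium at a saddle point (Corollary 6).
2. With a fixed penalty factor, correlated equilibria can concentrate anywhere inside the convex hull of the saddle points (Proposition 8). When an agent chooses the factor, they are supported on the saddle points (Theorem 9).
3. The modified game gives an IPM algorithm whose initial penalty factor is arbitrary. Its convergence theorem (Theorem 10) does not need the contraction hypothesis used in [7].

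Several of our tools are borrowed. Degree arguments force mixed equilibria in finite games [8], and our smoothing of best responses is the logit model [13]. An agent who sets a price to enforce a constraint goes back to Arrow and Debreu [1]. The gradient norm is the Lyapunov function of [12], and a regularization weight that grows multiplicatively with the step length appears in [6].

Section 2 fixes notation and recalls the game. Section 3 contains the results and their proofs, Section 4 gives two examples, and Section 5 concludes.

## 2. Background

### 2.1. Saddle Points and Crossing Points

Let $V\in C^3(\mathbb R^d)$ and $1\le k\le d-1$. We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive constants that may change from line to line.

**Notations:**

1. $H(x)=\nabla^2V(x)$ has eigenvalues $\lambda_1(x)\le\dots\le\lambda_d(x)$. We set $\lambda_0=-\infty$ and $\lambda_{d+1}=+\infty$.
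2. $\Omega_k=\{x:\lambda_k(x)<0<\lambda_{k+1}(x)\}$ is the index-$k$ region. The set of non-degenerate index-$k$ saddle points is $\mathcal S_k=\{x\in\Omega_k:\nabla V(x)=0\}$.
3. $\mathcal G$ is the compact set of orthogonal projections of rank $k$, and $\mathcal M(x)=\operatorname{argmin}_{P\in\mathcal G}\operatorname{tr}(PH(x))$.
4. A point $x$ is a *crossing point* if
$$\nabla V(x)\neq0,\qquad \lambda_k(x)=\lambda_{k+1}(x),\qquad H(x)\nabla V(x)=\lambda_k(x)\nabla V(x).$$
5. $\mathcal Z$ is the closed set of all critical points and crossing points.

By Ky Fan's principle, $P\in\mathcal M(x)$ exactly when the range of $P$ is spanned by orthonormal eigenvectors for $\lambda_1(x),\dots,\lambda_k(x)$. If $\lambda_k(x)<\lambda_{k+1}(x)$, then $\mathcal M(x)$ has a single element $\Pi(x)$. The spectral projection of a group of eigenvalues separated from the others depends smoothly on the matrix, so it is $C^1$ in $x$.

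### 2.2. Review of Iterative Proximal Minimization

Fix $\alpha,\beta$ with $\gamma:=\alpha+\beta>1$, and put $\kappa=\min(1,\gamma-1)$. For a penalty function $h$, define
$$W(y;x,P)=(1-\alpha)V(y)+\alpha V\big(y-P(y-x)\big)-\beta V\big(x+P(y-x)\big),$$
$$\widetilde W_\rho(y;x,P)=W(y;x,P)+\rho\,h(y-x).$$
An IPM step chooses $P\in\mathcal M(x)$ and moves $x$ to a minimizer of $\widetilde W_\rho(\cdot;x,P)$. This is a round of best responses in the following game $G_\rho$.

| Agent | Action | Cost |
|---|---|---|
| $-1$ | trial point $y\in\mathbb R^d$ | $\widetilde W_\rho(y;x,P)$ |
| $0$ | position $x\in\mathbb R^d$ | $\frac12\lVert x-y\rVert^2$ |
| $1$ | orientation $P\in\mathcal G$ | $\operatorname{tr}(PH(x))$ |

For $k=1$ and $P=\mathbf u\mathbf u^\top$, this is the game of [7] with $\mathbf u$ and $-\mathbf u$ identified. For $k\ge2$, one agent replaces the $k$ orientation agents of [7].

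In [7, Theorem 5], $k=1$ and $V$ is Lipschitz, with bounded Hessian, non-degenerate critical points and a finite non-empty set $\mathcal S_1$. For a class of convex penalties and large $\rho$, the theorem says that each $z\in\mathcal S_1$ gives a strict equilibrium $(z,z,\Pi(z))$, and that there are no other pure equilibria.

### 2.3. Mixed and Correlated Equilibria

**Definition 1.** Consider a game with costs $C_i$. A random action profile $(a_i)$ is a *correlated equilibrium* if, for every agent $i$ and almost every value of $a_i$, the function
$$b\mapsto\mathbb E\big[C_i(b,a_{-i})\mid a_i\big]$$
is finite and is minimized at $b=a_i$. The expectation uses a regular conditional law.

If the actions are also independent, the profile is a *mixed Nash equilibrium*. If they are deterministic, it is *pure*. A pure equilibrium is *strict* if each minimizer is unique.

We identify profiles that have the same law. Pure equilibria count as mixed equilibria.

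## 3. Equilibria of Iterative Proximal Minimization

### 3.1. Assumptions and Regular Points

The following two assumptions are in force from now on.

**Assumption 1 (Penalty function).** The function $h\in C^2(\mathbb R^d)$ is positive away from $0$. For some $p>2$, it satisfies $h(ts)=|t|^ph(s)$ for all real $t$.

**Assumption 2 (Potential function).** $V\in C^3(\mathbb R^d)$ and $|V(x)|\le C(1+\|x\|^p)$.

**Remark 1.** Assumption 2 is weaker than the assumptions on $V$ in [7]. Assumption 1 asks for homogeneity where [7] asks for convexity. It covers $\|s\|^p$ and the penalties $\sum_i|s_i|^3$ and $\sum_is_i^4$ used in [7].

Put $w(s;x,P)=W(x+s;x,P)-W(x;x,P)$. Its derivatives in $s$ satisfy
$$\nabla w(0;x,P)=(I-\gamma P)\nabla V(x),\tag{3.1}$$
$$\nabla^2w(s;x,P)=(1-\alpha)H(x+s)+\alpha(I-P)H(x+s-Ps)(I-P)-\beta PH(x+Ps)P.\tag{3.2}$$
If $P\in\mathcal M(x)$, then $P$ commutes with $H(x)$. Hence $\nabla^2w(0;x,P)=(I-\gamma P)H(x)$, with eigenvalues
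$$(1-\gamma)\lambda_1,\dots,(1-\gamma)\lambda_k,\ \lambda_{k+1},\dots,\lambda_d.\tag{3.3}$$

Where $\lambda_{k-1}<\lambda_k$ and $\lambda_{k+1}<\lambda_{k+2}$, let $\Pi_-,\Pi_0,\Pi_+$ be the spectral projections of $H(x)$ for the indices $i<k$, $i\in\{k,k+1\}$ and $i>k+1$, respectively. On this open set, define the $C^1$ fields
$$T=\Big(H-\tfrac12(\lambda_k+\lambda_{k+1})I\Big)\Pi_0,\qquad X=(\Pi_+-\Pi_-+T)\nabla V.\tag{3.4}$$
The field $X$ vanishes at every crossing point in its domain.

**Definition 2.** A point $z\in\mathcal Z$ is *regular* in each of the following cases.

(a) $z\in\mathcal S_k$.

(b) $z$ is a non-degenerate critical point of index other than $k$, with $\lambda_k(z)<\lambda_{k+1}(z)$. Moreover, the function
$$q(\sigma)=\tfrac12\sigma^\top A\sigma+h(\sigma),\qquad A=(I-\gamma\Pi(z))H(z),$$
has exactly two global minimizers $\pm\sigma_z$, and $\nabla^2q(\sigma_z)\succ0$.

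(c) $z$ is a crossing point, $\lambda_k(z)$ has multiplicity two, and $DX(z)$ is invertible.

For $h=\|\cdot\|^p$, the condition on $q$ says that the lowest eigenvalue $-\omega<0$ of $A$ is simple. Then $\sigma_z$ is a corresponding eigenvector of length $(\omega/p)^{1/(p-2)}$. Proposition 7 shows that, generically, every point of $\mathcal Z$ is regular.

### 3.2. Critical Points and Nash Equilibria

The natural length scale is
$$r=\rho^{-1/(p-2)},\qquad\text{for which}\quad \rho\,h(r\sigma)=r^2h(\sigma).$$

**Theorem 1.** *In every mixed Nash equilibrium of $G_\rho$, the position $x$ is deterministic.*

*Let $K$ be compact, and suppose that every point of $\mathcal Z\cap K$ is regular. Then $\mathcal Z\cap K$ is finite, and there are disjoint closed balls $B_z$ centered at its points and constants $\bar\rho,C$ such that the following holds for $\rho>\bar\rho$.*

*Every mixed Nash equilibrium with $x\in K$ has $x\in B_z$ for some $z$. The equilibria with $x\in B_z$ satisfy $\|x-z\|+\|y-x\|\le Cr$ almost surely, and they are as follows.*

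1. *If $z\in\mathcal S_k$, there is exactly one. It is the strict pure equilibrium $(z,z,\Pi(z))$.*
2. *If $z$ is a critical point of another index, there is exactly one. It has $x=z+O(r^2)$ and $P=\Pi(x)$. The trial point takes exactly two values $z\pm r\sigma_z+O(r^2)$, each with probability $\frac12+O(r)$.*
3. *If $z$ is a crossing point, there is at least one. In each of them, $P$ is not deterministic and $\lambda_k(x)=\lambda_{k+1}(x)$. As $\rho\to\infty$,*
$$\mathbb EP\to\Pi_-(z)+\gamma^{-1}ee^\top+(1-\gamma^{-1})\big(\Pi_0(z)-ee^\top\big),\qquad e=\frac{\nabla V(z)}{\|\nabla V(z)\|}.$$

We first reformulate the equilibrium conditions and then prove four lemmas. For a probability measure $\nu$ on $\mathcal G$, put
$$f_{x,\nu}(s)=\int w(s;x,P)\,\nu(dP)+\rho h(s),\qquad F(x,\nu)=\Big(I-\gamma\int P\,\nu(dP)\Big)\nabla V(x).$$
By (3.1), $F(x,\nu)=\nabla f_{x,\nu}(0)$.

When the actions are independent, agent $0$ has the unique best response $\mathbb Ey$. So $x$ is deterministic in equilibrium. Let $\nu$ and $\mu$ be the laws of $P$ and $y-x$. The mixed Nash equilibria are exactly the triples $(x,\nu,\mu)$, with $\mu$ of finite second moment, such that
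$$\operatorname{supp}\nu\subset\mathcal M(x),\qquad \operatorname{supp}\mu\subset\operatorname{argmin}f_{x,\nu},\qquad \int s\,\mu(ds)=0.\tag{3.5}$$

Let $\mathcal F(x)=\{F(x,\nu):\operatorname{supp}\nu\subset\mathcal M(x)\}$. The map $\mathcal F$ has a closed graph, by weak compactness of the probability measures on $\mathcal G$. We also have
$$0\in\mathcal F(x)\quad\Longrightarrow\quad x\in\mathcal Z.\tag{3.6}$$
Indeed, $\int P\,d\nu$ commutes with $H(x)$. It is the identity on the eigenspaces below $\lambda_{k+1}$, and zero on those above $\lambda_k$. Thus $I-\gamma\int P\,d\nu$ can have a kernel only if $\lambda_k=\lambda_{k+1}$, and the kernel then lies in that eigenspace.

The first lemma treats pure equilibria. Its first part is the argument of [7].

**Lemma 2.**

1. *If $(y,x,P)$ is a pure equilibrium of $G_\rho$ for some $\rho>0$, then $y=x$, $P\in\mathcal M(x)$, $\nabla V(x)=0$ and $\lambda_k(x)\le0\le\lambda_{k+1}(x)$.*
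2. *For each $z\in\mathcal S_k$ there is $\rho(z)$ such that $(z,z,\Pi(z))$ is a strict equilibrium of $G_\rho$ for all $\rho>\rho(z)$.*

*Proof.* (1) Agents $0$ and $1$ force $y=x$ and $P\in\mathcal M(x)$. Thus $s=0$ minimizes $w+\rho h$. Since $h(s)=o(\|s\|^2)$, the vector (3.1) vanishes and the numbers (3.3) are non-negative. The claim follows because $I-\gamma P$ is invertible.

(2) By (3.1) and (3.3), $w(s;z,\Pi(z))\ge0$ on some ball $\|s\|\le\delta$. Outside this ball, Assumptions 1 and 2 give $|w|\le Ch$. Hence $w+\rho h>0$ for $s\ne0$ and $\rho>C$. The other two agents also have unique best responses. ∎

**Lemma 3.** *Let $K'$ be compact. There is $C_0$ such that the following holds for all large $\rho$, all $x\in K'$ and all $\nu$. The minimizers of $f_{x,\nu}$ form a non-empty compact set. With $F=F(x,\nu)$, each minimizer $s$ satisfies*

1. *$F\cdot s<0$ if $\|F\|>C_0r$;*
2. *$\|s\|\le\max(\|F\|,C_0r)$.*

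*Consequently, every mixed Nash equilibrium with $x\in K'$ has $\|F\|\le C_0r$, and $\|y-x\|\le C_0r$ almost surely.*

*Proof.* Choose $c_1,c_2>0$ with $c_1\|s\|^p\le h(s)\le c_2\|s\|^p$. Taylor's formula for $\|s\|\le1$ and Assumption 2 for $\|s\|\ge1$ give
$$|w(s;x,P)-s\cdot\nabla w(0;x,P)|\le C_1(\|s\|^2+\|s\|^p),$$
uniformly in $x\in K'$ and $P\in\mathcal G$. Write $f=f_{x,\nu}$. For $\rho\ge2C_1/c_1$, we obtain
$$\frac{c_1}2\|\sigma\|^p-C_1\|\sigma\|^2\le\frac{f(r\sigma)-rF\cdot\sigma}{r^2}\le2c_2\|\sigma\|^p+C_1\|\sigma\|^2.\tag{3.7}$$
In particular, $f$ is coercive.

Let $-m$ be the minimum of the left side of (3.7). If $F\cdot s\ge0$, then $f(s)\ge-mr^2$. On the other hand, for $F\neq0$,
$$f(-rF/\|F\|)\le-r\|F\|+(2c_2+C_1)r^2.$$
This proves (1) whenever $C_0\ge m+2c_2+C_1$.

If $s=r\sigma$ is a minimizer with $\|s\|>\|F\|$, then $f(s)\le f(0)=0$ and (3.7) give $\frac{c_1}2\|\sigma\|^{p-2}\le1+C_1$. This proves (2) after enlarging $C_0$.

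Finally, $\int F\cdot s\,d\mu=0$ in an equilibrium. So (1) forces $\|F\|\le C_0r$, and (2) bounds $y-x$. ∎

The field $\mathcal F$ is discontinuous and set-valued at a crossing point. The next lemma compares it with a $C^1$ field.

**Lemma 4.** *Let $z$ be regular. On every sufficiently small closed ball $B$ centered at $z$, there is a $C^1$ field $X$ whose only zero is $z$, with $DX(z)$ invertible and*
$$F\cdot X(x)\ge\kappa\|X(x)\|^2,\qquad\|F\|\ge c\|x-z\|\qquad\text{for }x\in B,\ F\in\mathcal F(x).\tag{3.8}$$

*Proof.* At a critical point, take $X=(I-\gamma\Pi)\nabla V$. Then $\mathcal F(x)=\{X(x)\}$ near $z$, and $DX(z)=(I-\gamma\Pi(z))H(z)$ is invertible.

At a crossing point, take $X$ from (3.4). Put $J=\Pi_+-\Pi_-+T$ and $\tau=(\lambda_{k+1}-\lambda_k)/2$, so that $0\le\tau\le1$ near $z$. Given $P\in\mathcal M(x)$, choose an ordered orthonormal eigenbasis of $H(x)$ whose first $k$ vectors span the range of $P$. In this basis,
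$$J=\operatorname{diag}(-1,\dots,-1,-\tau,\tau,1,\dots,1),$$
$$(I-\gamma P)J=\operatorname{diag}\big(\gamma-1,\dots,\gamma-1,(\gamma-1)\tau,\tau,1,\dots,1\big)\succeq\kappa J^2.$$
Evaluating these quadratic forms at $\nabla V(x)$ and averaging over $P$ gives the first inequality.

In both cases, the second inequality follows from $\|F\|\ge\kappa\|X(x)\|$ and the invertibility of $DX(z)$. ∎

**Lemma 5.** *Let $z$ and $B$ be as in Lemma 4. For all large $\rho$, the game $G_\rho$ has a mixed Nash equilibrium with $x\in B$.*

*Proof.* Apply Lemma 3 with $K'=B$. By (3.8), we may fix $\rho$ so large that $\|F\|>C_0r$ for all $x\in\partial B$ and $F\in\mathcal F(x)$. By Lemma 3(2), one closed ball $U$ contains the minimizers of all $f_{x,\nu}$ with $x\in B$.

For $\eta>0$, let $\nu_{x,\eta}$ be the probability measure on $\mathcal G$ whose density, relative to the invariant measure, is proportional to $\exp(-\operatorname{tr}(PH(x))/\eta)$. Let $\mu_{x,\eta}$ be the probability measure on $U$ whose Lebesgue density is proportional to $\exp(-f_{x,\nu_{x,\eta}}/\eta)$. The fields
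$$F_\eta(x)=F(x,\nu_{x,\eta}),\qquad b_\eta(x)=\int s\,\mu_{x,\eta}(ds)$$
are continuous on $B$.

Let $\eta_n\to0$ and $x_n\in B$. Along a subsequence, $x_n\to x$ and the two measures converge weakly to some $\nu$ and $\mu$. The two cost functions in the exponents then converge uniformly, on $\mathcal G$ and on $U$. Both reference measures have full support. Hence the mass outside any neighborhood of the limiting minimizers tends to zero, and
$$\operatorname{supp}\nu\subset\mathcal M(x),\qquad\operatorname{supp}\mu\subset\operatorname{argmin}f_{x,\nu}.\tag{3.9}$$

We claim that, for small $\eta$,
$$F_\eta\cdot X>0\quad\text{and}\quad F_\eta\cdot b_\eta<0\qquad\text{on }\partial B.$$
Otherwise there is a limit (3.9) with $x\in\partial B$ for which $F=F(x,\nu)$ satisfies $F\cdot X(x)\le0$ or $\int F\cdot s\,d\mu\ge0$. The first possibility contradicts (3.8), and the second contradicts Lemma 3(1).

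So the straight-line homotopies from $X$ to $F_\eta$ and from $F_\eta$ to $-b_\eta$ have no zeros on $\partial B$. The Brouwer degree therefore satisfies
$$\deg(-b_\eta,B,0)=\deg(X,B,0)=\operatorname{sign}\det DX(z)\ne0.$$
Thus $b_\eta$ has a zero $x_\eta\in B$. A subsequential limit as $\eta\to0$ satisfies (3.9) and $\int s\,d\mu=0$, which is (3.5). ∎

**Proof of Theorem 1.** A regular critical point is an isolated critical point and has no crossing points nearby. Near a regular crossing point, every point of $\mathcal Z$ is a zero of $X$. So regular points are isolated in $\mathcal Z$, and $\mathcal Z\cap K$ is finite.

Choose small disjoint balls $B_z$ as in Lemma 4, and apply Lemma 3 to $K'=K\cup\bigcup_zB_z$. By (3.6) and the closed graph, $\mathcal F$ is bounded away from $0$ on the compact set $K\setminus\bigcup_z\operatorname{int}B_z$. For large $\rho$, Lemma 3 excludes equilibria there. For an equilibrium with $x\in B_z$, Lemma 3 and (3.8) give $\|x-z\|+\|y-x\|\le Cr$.

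*Proof of Statement (1).* For $B_z$ small, (3.2) and (3.3) give $\delta,c>0$ such that
$$w(s;x,\Pi(x))\ge F\cdot s+c\|s\|^2\qquad\text{for }x\in B_z,\ \|s\|\le\delta.$$
For large $\rho$, an equilibrium has $\|s\|\le\delta$ on the support of $\mu$. Hence
$$0=f_{x,\nu}(0)\ge\int f_{x,\nu}\,d\mu\ge c\int\|s\|^2d\mu.$$
The equilibrium is therefore pure, and Lemma 2(1) gives $x=z$. Existence and strictness follow from Lemma 2(2).

*Proof of Statement (2).* On $B_z$ the orientation must be $\Pi(x)$. Write $w_x=w(\cdot;x,\Pi(x))$, $x=z+r\xi$ and $s=r\sigma$. Then $F=r\ell$, where
$$\ell(\xi,r)=(I-\gamma\Pi(x))\int_0^1H(z+tr\xi)\,\xi\,dt.$$
The rescaled cost $\varphi(\sigma;\xi,r)=r^{-2}f_{x,\nu}(r\sigma)$ satisfies
$$\varphi=\ell\cdot\sigma+\int_0^1(1-t)\,\sigma^\top\nabla^2w_x(tr\sigma)\,\sigma\,dt+h(\sigma),$$
$$\nabla_\sigma\varphi=\ell+\int_0^1\nabla^2w_x(tr\sigma)\,\sigma\,dt+\nabla h(\sigma).$$
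Since $H$ and $\Pi$ are $C^1$, these formulas extend both $\varphi$ and $\nabla_\sigma\varphi$ as $C^1$ functions of $(\sigma,\xi,r)$ across $r=0$. There,
$$\varphi(\sigma;\xi,0)=A\xi\cdot\sigma+q(\sigma).$$
By Lemma 3(2), the minimizers of $\varphi$ stay in a fixed ball when $\xi$ is bounded and $r>0$ is small.

*Step 1: equilibria have $\xi\to0$ as $r\to0$.* We know that $\xi$ and $\sigma$ are bounded. Any subsequential limit consists of a vector $\xi$ and a law of mean zero supported on the minimizers of $A\xi\cdot\sigma+q(\sigma)$. Integrating against this law shows that the minimum is at least $\min q$. The values at $\pm\sigma_z$ have average $\min q$, so both points are minimizers. Hence $A\xi=-\nabla q(\sigma_z)=0$, and $\xi=0$.

*Step 2: reduction to a finite system.* Choose disjoint closed balls $U_\pm$ around $\pm\sigma_z$ that avoid $0$ and on which $\nabla^2q\succ0$. For small $(\xi,r)$ with $r>0$, the function $\varphi$ is strictly convex on each ball. By uniform convergence on bounded sets, its global minimizers approach $\{\pm\sigma_z\}$ as $(\xi,r)\to0$. So there is at most one in each ball, and none elsewhere. A law of mean zero must charge both balls.

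For small $(\xi,r)$, the equilibria are therefore exactly the solutions of
$$\nabla_\sigma\varphi(\sigma_+)=\nabla_\sigma\varphi(\sigma_-)=0,\qquad\varphi(\sigma_+)=\varphi(\sigma_-),\qquad\theta\sigma_++(1-\theta)\sigma_-=0\tag{3.10}$$
with $\sigma_\pm\in U_\pm$ and $0<\theta<1$. For the converse direction, note that a solution minimizes $\varphi$ on each ball with equal values, so both $\sigma_\pm$ are global minimizers. By Step 1, equilibria satisfy
$$(\sigma_+,\sigma_-,\theta,\xi)\to(\sigma_z,-\sigma_z,\tfrac12,0)\qquad\text{as }r\to0.$$

*Step 3: the limit is a non-degenerate solution of (3.10) at $r=0$.* Put $N=\nabla^2q(\sigma_z)=\nabla^2q(-\sigma_z)\succ0$. Let $(\dot\sigma_+,\dot\sigma_-,\dot\theta,\dot\xi)$ lie in the kernel of the Jacobian, and put $v=A\dot\xi$. Then
$$N\dot\sigma_\pm+v=0,\qquad v\cdot\sigma_z=0,\qquad2\dot\theta\sigma_z+\tfrac12(\dot\sigma_++\dot\sigma_-)=0.$$
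Thus $N^{-1}v=2\dot\theta\sigma_z$, and so $v^\top N^{-1}v=0$. It follows that $v=0$, and then all four components vanish.

The system has $3d+1$ equations and as many unknowns. The implicit function theorem gives a locally unique solution, which is $C^1$ in $r$. This proves existence, uniqueness and the stated expansions.

*Proof of Statement (3).* Lemma 5 gives existence. For $B_z$ small, $\|\nabla V\|\ge c$ on $B_z$. A deterministic $P$ would give $\|F\|\ge\kappa c$, which contradicts $\|F\|\le C_0r$ for large $\rho$. So $P$ is not deterministic, $\mathcal M(x)$ is not a singleton, and $\lambda_k(x)=\lambda_{k+1}(x)$.

Let $\bar P$ be a limit point of $\mathbb EP$ as $\rho\to\infty$. It is an average of elements of $\mathcal M(z)$. Hence $\bar P-\Pi_-(z)$ is symmetric, has trace one, and is supported on the plane $\operatorname{range}\Pi_0(z)$. Since $F\to0$, we also have $\bar Pe=e/\gamma$. These properties determine $\bar P$ as stated. ∎

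Every point of $\mathcal Z\cap\Omega_k$ belongs to $\mathcal S_k$ and is therefore regular. This gives a direct strengthening of the converse in [7, Theorem 5], with no genericity assumption.

**Corollary 6.** *Let $K\subset\Omega_k$ be compact. For large $\rho$, the mixed Nash equilibria with position in $K$ are exactly the strict pure equilibria $(z,z,\Pi(z))$ with $z\in\mathcal S_k\cap K$.*

We next show that Theorem 1 generically applies to every compact set.

**Proposition 7.** *For almost every pair $(a,E)$ of a vector and a symmetric matrix, all critical points and crossing points of $V(x)+a\cdot x+\frac12x^\top Ex$ are regular.*

*Proof.* We use the following form of parametric transversality [11, Chapter 3]. Let $\Psi(u,b)$ be a $C^1$ map from an open subset of $\mathbb R^d\times\mathbb R^n$ to $\mathbb R^d$, with $D\Psi$ onto at every zero. Then, for almost every $b$, the derivative $D_u\Psi$ is invertible at all zeros of $\Psi(\cdot,b)$.

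The perturbed potential has gradient $g$ and Hessian $M$ at $x$ exactly when $(a,E)$ equals
$$\Theta(x,g,M)=\big(g-\nabla V(x)-(M-H(x))x,\ M-H(x)\big).$$
The map $\Theta$ is $C^1$, and its target has dimension $n=d+d(d+1)/2$.

*Critical points.* The function $A\mapsto\min_\sigma\big(\frac12\sigma^\top A\sigma+h(\sigma)\big)$ is finite and concave, so it is differentiable almost everywhere. Each minimizer $\sigma$ gives the supergradient $\frac12\sigma\sigma^\top$. Thus, for almost every $A$, the minimizer is unique up to sign. Apply transversality to $A\sigma+\nabla h(\sigma)$ on $\{\sigma\ne0\}$. It shows that, for almost every $A$, all nonzero minimizers are non-degenerate.

On matrices with simple spectrum, let $A(M)$ be obtained from $M$ by multiplying its $k$ lowest eigenvalues by $1-\gamma$. Outside a null set, $M$ is invertible and both $M$ and $A(M)$ have simple spectrum. There $M\mapsto A(M)$ is a local diffeomorphism, as one sees by using eigenvalues and eigenframes as coordinates. So preimages of null sets are null.

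If the index of such an $M$ is not $k$, then $A(M)$ has a negative eigenvalue and the minimizers are nonzero. Hence there is a null set $\mathcal N$ of matrices such that every critical point with Hessian outside $\mathcal N$ is regular. The exceptional parameters lie in $\Theta(\mathbb R^d\times\{0\}\times\mathcal N)$. This is a $C^1$ image of a null subset of an $n$-dimensional space, so it is null.

*Crossing points of multiplicity at least three.* The pair $(g,M)$ at such a point can be described by a three-dimensional space of eigenvectors containing $g$, the eigenvalue, the vector $g$, and the restriction of $M$ to the orthogonal complement. Together with $x$, these data have dimension
$$d+3(d-3)+1+3+\tfrac12(d-3)(d-2)=n-2.$$
Their image under $\Theta$ is null.

*Crossing points of multiplicity two.* Regard (3.4) as a smooth function of $(g,M)$ on the open set where it is defined and $\Pi_0g\ne0$. Variations of $g$ produce the ranges of $\Pi_\pm$. A traceless variation $\dot M$ supported on the range of $\Pi_0$ changes $X$ by $\dot M\Pi_0g$, and these vectors fill that range. So the function is a submersion. For fixed $x$, the map $(a,E)\mapsto(g,M)$ is an affine isomorphism. Transversality now shows that, for almost every $(a,E)$, the derivative $DX$ is invertible at all these points. ∎

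### 3.3. Correlated Equilibria and a Game with Adaptive Penalty

For a fixed penalty factor, correlated equilibria need not concentrate near $\mathcal Z$.

**Proposition 8.** *Let $h=\|\cdot\|^p$ and let $H$ be bounded. Let $x_0$ be an interior point of the convex hull of distinct points $z_1,\dots,z_m\in\mathcal S_k$. For large $\rho$, the game $G_\rho$ has a finitely supported correlated equilibrium in which the probability of $x=y=x_0$ tends to $1$ as $\rho\to\infty$.*

*Proof.* By Lemma 2, we may assume $x_0\notin\mathcal S_k$. By (3.2), $\|\nabla^2w\|\le\Lambda$ for a constant $\Lambda$. Also $\nabla^2h(s)\succeq p\|s\|^{p-2}I$. Choose $\varepsilon=\varepsilon(\rho)>0$ with $\rho\varepsilon\to\infty$ and $\rho\varepsilon^{p-1}\to0$. This is possible because $p>2$.

Near $z_j$, the map
$$x\mapsto\nabla_y\widetilde W_\rho\big(x+\varepsilon(x-x_0);x,\Pi(x)\big)$$
converges uniformly to $(I-\gamma\Pi)\nabla V$, which has a non-degenerate zero at $z_j$. By degree theory, it has a zero $x_j$ with $x_j\to z_j$. Put
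$$y_j=x_j+\varepsilon(x_j-x_0),\qquad P_j=\Pi(x_j),\qquad u_j=\widetilde W_\rho(\cdot;x_j,P_j).$$
For large $\rho$, the function $u_j$ is convex. Indeed, $\nabla^2w\succ0$ on a ball of fixed radius, and $\rho\nabla^2h\succeq\Lambda I$ outside it. So $y_j$ minimizes $u_j$.

Choose $P_0\in\mathcal M(x_0)$ and put $u_0=\widetilde W_\rho(\cdot;x_0,P_0)$. The vector $\nabla u_0(x_0)$ does not depend on $\rho$, while
$$\rho^{-1}\nabla u_j(x_0)\to p\|x_0-z_j\|^{p-2}(x_0-z_j).$$
The limit vectors span $\mathbb R^d$ and satisfy a linear relation with positive coefficients. Hence there are weights $\omega_j(\rho)$, converging to positive limits that we may take as large as we wish, such that
$$u=u_0+\rho^{-1}\sum_j\omega_ju_j\qquad\text{satisfies}\qquad\nabla u(x_0)=0.$$
For every $y$, one of $\|y-x_1\|$ and $\|y-x_2\|$ is at least $\|x_1-x_2\|/2$. Therefore
$$\nabla^2u\succeq\Big[p\big(\|x_1-x_2\|/2\big)^{p-2}\min_j\omega_j-\Lambda\Big(1+\rho^{-1}\sum_j\omega_j\Big)\Big]I.$$
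For large limiting weights and large $\rho$, the function $u$ is convex, and so $x_0$ minimizes it.

Give the profiles $(y,x,P)$ the following weights, for $1\le j\le m$, and normalize:
$$(x_0,x_0,P_0):\ 1,\qquad(x_0,x_j,P_j):\ \frac{\omega_j}\rho,\qquad(y_j,x_j,P_j):\ \frac{\omega_j}{\rho\varepsilon}.$$
Agent $1$ acts optimally in every profile. Agent $0$ plays $\mathbb E[y\mid x]$, because $x_j=(y_j+\varepsilon x_0)/(1+\varepsilon)$. The conditional cost of agent $-1$ is $u_j$ given $y=y_j$, and a positive multiple of $u$ given $y=x_0$. So this is a correlated equilibrium. The probability of the first profile tends to $1$. ∎

All the additional equilibria found so far disappear in the following game $\widehat G$. One agent proposes a point and an orientation, a second copies them, and a third sets the penalty factor. Write $D=\|x-y\|^2+\|Q-P\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

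| Agent | Action | Cost |
|---|---|---|
| $-1$ | $(y,P)\in\mathbb R^d\times\mathcal G$ | $\widetilde W_\rho(y;x,Q)+\operatorname{tr}(PH(x))$ |
| $0$ | $(x,Q)\in\mathbb R^d\times\mathcal G$ | $D$ |
| $1$ | $\rho\in(0,\infty)$ | $-\rho D$ |

The minimization problems for $y$ and $P$ are still those of IPM. The definition of $\widehat G$ involves no constant that depends on $V$.

**Theorem 9.**

1. *For $z\in\mathcal S_k$ and $\rho>\rho(z)$, the profile $y=x=z$, $P=Q=\Pi(z)$ with penalty factor $\rho$ is a pure Nash equilibrium of $\widehat G$. The best responses of agents $-1$ and $0$ are unique.*
2. *In every correlated equilibrium of $\widehat G$, and so in every mixed Nash equilibrium, almost surely*
$$y=x,\qquad P=Q\in\mathcal M(x),\qquad\nabla V(x)=0,\qquad\lambda_k(x)\le0\le\lambda_{k+1}(x).$$

*If all critical points of $V$ are non-degenerate, the laws of $x$ in correlated equilibria are exactly the probability measures on $\mathcal S_k$.*

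*Proof.* Statement (1) follows from Lemma 2(2), since $D=0$ leaves agent $1$ indifferent.

For (2), the function $\rho'\mapsto-\rho'\,\mathbb E[D\mid\rho]$ has a minimizer in $(0,\infty)$ only if $\mathbb E[D\mid\rho]=0$. Hence $D=0$ almost surely, and the action $(y,P)$ determines $(x,Q)=(y,P)$. Given this action, the expected cost of a deviation $(y',P')$ is
$$W(y';x,P)+\hat\rho\,h(y'-x)+\operatorname{tr}(P'H(x)),\qquad\hat\rho=\mathbb E[\rho\mid y,P].$$
The number $\hat\rho$ is positive, and it is finite by Definition 1. The cost is a sum of a function of $y'$ and a function of $P'$, and it is minimized at $(x,P)$. Thus $(x,x,P)$ is a pure equilibrium of $G_{\hat\rho}$, and Lemma 2(1) applies.

Under non-degeneracy, (2) gives $x\in\mathcal S_k$ almost surely. Conversely, $\mathcal S_k$ is countable. Drawing $z$ from any law on it and playing the profile in (1) with $\rho=\rho(z)+1$ gives a correlated equilibrium. ∎

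**Remark 2.** Lemma 2 and Theorem 9 use only three properties of the penalty: it is positive for $s\neq0$, it is $o(\|s\|^2)$, and a multiple of it bounds $|w|$ outside each ball around $s=0$. These also hold under the assumptions of [7], where $w$ is Lipschitz and the penalty is convex. So Theorem 9 holds for every Borel penalty admitted there, under the hypotheses on $V$ made there.

**Remark 3.** The range of $\rho$ must be unbounded. If it is restricted to $(0,R]$ with $R$ large, the equilibrium of Theorem 1(2), completed by $Q=P$ and $\rho=R$, is again an equilibrium.

### 3.4. Algorithm and Convergence

Suppose that agents $-1$ and $0$ play best responses, settling the orientation first, and that agent $1$ takes an exponentiated gradient step. This gives the following scheme.

**Algorithm 1 (IPM with adaptive penalty).** Choose any $x^0\in\mathbb R^d$, $\rho_0>0$ and $\vartheta>0$. For $t=0,1,\dots$:

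1. Choose $P^t\in\mathcal M(x^t)$.
2. Choose $x^{t+1}\in\operatorname{argmin}_y\widetilde W_{\rho_t}(y;x^t,P^t)$.
3. Set $\rho_{t+1}=\rho_t\exp\big(\vartheta\|x^{t+1}-x^t\|^2\big)$.

**Theorem 10.** *Let $h=\|\cdot\|^p$, and let $H$ be bounded and Lipschitz. Then Algorithm 1 is well defined, and $x^t$ converges to a point $z\in\mathcal S_k$ if and only if*
$$\liminf_{t\to\infty}\ \min\big(-\lambda_k(x^t),\lambda_{k+1}(x^t)\big)>0.\tag{3.11}$$
*In that case, $\rho_t$ has a finite limit, the limiting profile is a Nash equilibrium of $\widehat G$, and the order of convergence is at least $\min(2,p-1)$.*

*In particular, if $\lambda_k\le-\lambda<0<\lambda\le\lambda_{k+1}$ on $\mathbb R^d$ for some $\lambda>0$, the algorithm converges for all $x^0$, $\rho_0$ and $\vartheta$.*

*Proof.* The subproblems are coercive because $H$ is bounded and $p>2$. Condition (3.11) is clearly necessary. Assume it holds. After discarding finitely many steps, the minimum in (3.11) is at least some $\lambda>0$ for all $t$.

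Put $g_t=\nabla V(x^t)$ and $s_t=x^{t+1}-x^t$. For a fixed $t$, write
$$R=I-\gamma P^t,\qquad A=RH(x^t)\succeq\kappa\lambda I,\qquad\zeta=p\rho_t\|s_t\|^{p-2},\qquad v=-R^{-1}s_t.$$
By (3.2) and the Lipschitz bound on $H$, the first-order condition of the subproblem reads $Rg_t+(A+\zeta I)s_t=O(\|s_t\|^2)$. Since $R$ commutes with $A$ and $H(x^t)s_t=-Av$, we obtain
$$g_t=(A+\zeta I)v+O(\|s_t\|^2),\qquad g_{t+1}=\zeta v+O(\|s_t\|^2).\tag{3.12}$$
The constants do not depend on $t$ or $\rho_t$. Now $\|(A+\zeta I)v\|\ge(\kappa\lambda+\zeta)\|v\|$ and $\|v\|\ge\|s_t\|/\gamma$. Therefore
$$\|g_{t+1}\|\le\|g_t\|-c\|s_t\|+C\|s_t\|^2.\tag{3.13}$$

We claim that $s_t\to0$. Put $S_t=\sum_{i<t}\|s_i\|^2$. The claim is clear if $S_t$ is bounded. Otherwise $\rho_t=\rho_0e^{\vartheta S_t}\to\infty$, while (3.13) gives $\|g_t\|\le\|g_0\|+CS_t$. So $\|g_t\|/\rho_t\to0$. Comparing the cost of $x^{t+1}$ with that of $x^t$ gives
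$$\|s_t\|^{p-1}\le C\,\frac{\|g_t\|+\|s_t\|}{\rho_t}.$$
Since $p>2$, this forces $s_t\to0$.

For large $t$, (3.13) now yields $\frac c2\|s_t\|\le\|g_t\|-\|g_{t+1}\|$. Thus $\sum_t\|s_t\|<\infty$, so $x^t\to z$ and $\rho_t\to\rho_\infty<\infty$. By (3.12), $g_t\to0$, and then (3.11) gives $z\in\mathcal S_k$. Passing to the limit in Step 2 shows that $z$ minimizes $\widetilde W_{\rho_\infty}(\cdot;z,\Pi(z))$. Hence the limiting profile is an equilibrium.

Finally, $\|s_t\|\le C\|g_t\|$ for large $t$, so (3.12) gives
$$\|g_{t+1}\|\le C\big(\|g_t\|^{p-1}+\|g_t\|^2\big).$$
The rate follows because $\|g_t\|$ and $\|x^t-z\|$ are comparable near $z$. ∎

The last case of Theorem 10 is a uniform version of the benchmark class that Levitt and Ortner proposed for adaptive methods [12, Section 2.3]. Condition (3.11) cannot be replaced by $x^0\in\Omega_k$. For example, $V=2x_1+\cos x_1+\frac12x_2^2$ has a non-empty index-1 region and no critical point.

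## 4. Examples

In both examples, $d=2$, $k=1$ and $h=\|\cdot\|^4$, so $r=\rho^{-1/2}$.

### 4.1. A Periodic Potential

Let $V=-\cos x_1-2\cos x_2$. The origin is a minimum with $A=\operatorname{diag}(1-\gamma,2)$, so it is regular. For large $\rho$, Theorem 1 gives exactly one Nash equilibrium near it. Its trial point takes the two values
$$y=\pm\Big(\sqrt{\tfrac{\gamma-1}{4\rho}},\,0\Big)+O(\rho^{-1}).$$

The index-1 saddle points are the translates of $(\pi,0)$ and $(0,\pi)$ by $2\pi\mathbb Z^2$, and their convex hull is the plane. By Proposition 8, correlated equilibria of $G_\rho$ can concentrate at any prescribed point as $\rho\to\infty$. By Theorem 9, those of $\widehat G$ are supported on the saddle points.

### 4.2. A Potential without Critical Points

The potential $V=x_1+\frac12(x_1^3+x_1x_2^2)$ belongs to a family studied in [12]. Since $\partial_1V\ge1$, it has no critical point. Here
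$$T=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},\qquad X(x)=T\nabla V(x)=x+O(\|x\|^3).$$
So the origin is a regular crossing point, and it is the only point where $\lambda_1=\lambda_2$.

For all large $\rho$, Theorem 1(3) gives a mixed Nash equilibrium of $G_\rho$ with position exactly $0$, although the gradient has norm one there. By Theorem 9, the game $\widehat G$ has no correlated equilibrium for this potential.

## 5. Conclusion

The theorem of [7] describes the pure part of a larger correspondence. For a generic potential and a large penalty factor, on each compact set, the IPM game has one Nash equilibrium for each critical point, at least one for each crossing point, and no others. Making the penalty factor an action removes the need to know a threshold and extends the equivalence with index-$k$ saddle points to all correlated equilibria.

At crossing points, we have determined the limiting position and mean orientation, but not the full law of the orientation. Theorem 10 assumes exact subproblem solutions. It does not guarantee convergence on general landscapes, where the iterates may leave the index-$k$ region.
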